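# A Blum Speed-up Theorem for the Mind Changes of Automatic Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the number of mind changes can be reduced when an automatic class of languages is learnt from positive data. Let $\mathbf F_{\mathbf M}(n)$ be the largest number of mind changes of a learner $\mathbf M$ on languages with indices of length at most $n$. Our main result is that Blum's speed-up theorem holds for automatic learners. For every recursive function $r$ there is an automatic class, automatically learnable with finite $\mathbf F$, on which every automatic learner $\mathbf Q$ has $\mathbf F_{\mathbf Q}(n)\ge r(n)$ and can be replaced by an automatic learner $\mathbf Q'$ with $r(\mathbf F_{\mathbf Q'}(n))\le \mathbf F_{\mathbf Q}(n)$, for almost all $n$.

This cannot happen for recursive learners of automatic classes. If finite $\mathbf F$ is attainable, then either $\mathbf F$ can be made to grow arbitrarily slowly, or there is an asymptotically optimal learner, whose $\mathbf F$ is at least logarithmic and at most exponential. The same alternative holds for automatic learners on a wide range of natural classes, which answers a question of Jain and Kinber. In general, it is undecidable whether automatic learners can make $\mathbf F$ grow arbitrarily slowly.

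**Keywords:** Inductive inference, automatic classes, automatic learners, mind changes, speed-up.

## 1 Introduction

In Gold's model of learning in the limit [Gol67], a learner reads the elements of a language in an arbitrary order, and its conjectures must converge to a description of that language. We consider *automatic* classes, in which one finite automaton decides, given an index and a word, whether the word belongs to the language with that index. Jain, Luo and Stephan [JLS12] began the study of learning such classes. They also introduced *automatic learners*, whose memory and conjecture are updated by a function recognised by a finite automaton.

Bārzdiņš and Freivalds [BF72] measured the efficiency of a learner $\mathbf M$ by a function $\mathbf F_{\mathbf M}$, which gives the largest number of mind changes on an initial part of the class. Bārzdiņš, Kinber and Podnieks [BKP74] showed that, for indexed classes of functions with decidable equivalence, $\mathbf F_{\mathbf M}$ can be made to grow arbitrarily slowly. This is called *absolute speed-up*. Jain and Kinber [JK13] obtained it for indexed classes of languages with decidable equivalence and no proper inclusions.

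For automatic learners, [JK13] gives partial results. Absolute speed-up is proved there when each language is comparable with boundedly many others and, in addition, every datum is repeated infinitely often, or the languages differ infinitely, or the alphabet is unary. That paper also gives classes whose optimal number of mind changes is an automatic function. It asks whether speed-up is possible for wide natural automatic classes.

In these results, either there is an optimal learner or there is no unbounded recursive lower bound. Computational complexity has a third possibility. Blum [Blu67] constructed, for every recursive $r$, a hard problem on which every program can be improved by the amount $r$. His proof diagonalises against all programs, which a class given by one finite automaton cannot be expected to do.

Nevertheless, we prove Blum's theorem, for every recursive $r$, for the mind changes of automatic learners on automatic classes (Theorem 14). The languages used are pairwise incomparable, and a recursive learner identifies them without any mind change. Thus the criterion of [JK13] for recursive learners fails for automatic learners by an arbitrary recursive margin. The proof does not diagonalise against learners. An automatic learner can always be given a constant factor more storage per position, and we build classes on which this factor is worth an arbitrarily large saving in mind changes (Theorem 13).

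The phenomenon is due entirely to forgetting. For recursive learners we show that the mind change complexity of automatic classes has two gaps. Nothing lies between absolute speed-up and logarithmic growth (Theorem 5), and nothing lies between exponential growth and infinity (Theorem 6). Between the gaps there is always an asymptotically optimal learner (Corollary 7). Automatic learners achieve the same bounds on fat texts, and on arbitrary texts whenever the intersections of languages of the class lie in an automatic family (Theorem 10). This covers intersection-closed classes, unary classes and the automatic classes of pattern languages of [CJL+12]. For all of them we obtain a necessary and sufficient condition for absolute speed-up. For automatic classes in general no decidable condition exists, and even automatic learnability is undecidable (Theorem 15).

Section 3 builds on the topological description of mind change bounds by Luo and Schulte [LS06]. The proof of Theorem 6 adapts a decomposition used by Delhommé [Del04] for automatic ordinals and by Khoussainov and Minnes [KM09] for automatic partial orders. Words carrying many Turing machine configurations side by side, as in Section 5, are also used by Barceló, Figueira and Morvan [BFM26] for colouring problems. An axiomatic complexity theory of inference in Blum's style was developed by Daley and Smith [DS86].

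## 2 Preliminaries

We write $|w|$ for the length of a word $w$, $\epsilon$ for the empty word, and $<_{ll}$ for the length-lexicographic order. For a language $L$, let $L[m]=\{w\in L:|w|\le m\}$. Logarithms are to base 2.

The *convolution* of a tuple of words writes them on parallel tracks, padding the shorter ones at the right end with $\diamond$. We identify a tuple with its convolution. A relation is *automatic* if its tuples form a regular set, and a function is automatic if its graph is. Relations first-order definable from automatic relations are automatic, and their automata can be computed [KN95].

A class $\mathcal L=(L_\alpha)_{\alpha\in I}$ is *automatic* if $I$ is regular and the relation $w\in L_\alpha$ is automatic. By keeping only least indices, we assume that distinct indices denote distinct languages.

A *text* for $L$ is an infinite sequence of words and pause symbols $\#$ whose *content*, the set of words occurring in it, is $L$. It is *fat* if each word of $L$ occurs infinitely often. A *learner* maps finite sequences to indices or to the symbol ?. It *learns* $\mathcal L$ if, on every text for every $L_\alpha$, its conjectures converge to $\alpha$. Our lower bounds use only that different languages need different conjectures, so they hold for every hypothesis space.

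An *automatic learner* has an initial memory word and an automatic function mapping (memory, datum) to (new memory, conjecture). We may assume that this function is total. No other restriction is placed on the memory.

A *mind change* is a change of a conjecture other than ?. Let $\mathrm{MC}_{\mathbf M}(L)$ be the supremum of the number of mind changes of $\mathbf M$ on texts for $L$, and let
$$\mathbf F_{\mathbf M}(n)=\max\{\mathrm{MC}_{\mathbf M}(L_\alpha):\alpha\in I,\ |\alpha|\le n\},$$
where $\max\emptyset=0$. When learning from fat texts is considered, all these notions refer to fat texts only.

**Definition 1** Fix a type of learners, such as recursive or automatic ones.

(a) $\mathcal L$ has *absolute speed-up* if, for every recursive, non-decreasing, unbounded $h$, some learner $\mathbf M$ for $\mathcal L$ has $\mathbf F_{\mathbf M}(n)\le h(n)$ for almost all $n$.

(b) $\mathcal L$ has *$r$-speed-up* if it is learnable and, for every learner $\mathbf M$ for $\mathcal L$, there is a learner $\mathbf M'$ for $\mathcal L$ such that $\mathbf F_{\mathbf M'}$ is finite and $r(\mathbf F_{\mathbf M'}(n))\le\mathbf F_{\mathbf M}(n)$ for almost all $n$.

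Part (a) is the form in which absolute speed-up is established in [JK13, Theorem 4 and Corollary 5]. The following counting bound is standard; see [JLS12].

**Proposition 2** *For every automatic learner there is an integer $b\ge1$ such that, for all $n,t\ge1$, the sequences of $t$ words of length at most $n$ lead to at most $2^{b(n+t)}$ different memories.*

**Proof.** By the pumping lemma, the value of an automatic function is longer than its longest argument by at most a constant. So these memories have length at most $n+O(t)$. ∎

## 3 Mind Change Speed-up for Recursive Learners

In this section we determine what can happen when the learner remembers all its data. We use the derivative of a class of languages from [LS06].

**Definition 3** For a class $\mathcal A$, let $\mathcal A'$ consist of those $A\in\mathcal A$ such that every finite subset of $A$ is contained in a member of $\mathcal A$ other than $A$. Let $\mathcal A^{(0)}=\mathcal A$ and $\mathcal A^{(k+1)}=(\mathcal A^{(k)})'$. The *rank of $A$ in $\mathcal A$* is $\sup\{k:A\in\mathcal A^{(k)}\}$, a natural number or $\infty$. The *rank of $\mathcal A$* is the supremum of the ranks of its members.

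For an automatic class $\mathcal L$, let $\mathcal L_\alpha=\{L\in\mathcal L:L\subseteq L_\alpha\}$, let $d(\alpha)$ be the rank of $\mathcal L_\alpha$, and let
$$D(n)=\max\{d(\alpha):\alpha\in I,\ |\alpha|\le n\}.$$

Passing to a subclass does not increase ranks. If $A$ has finite rank in $\mathcal A$, then there is a finite $S\subseteq A$ such that every other member of $\mathcal A$ containing $S$ has smaller rank. We say that $S$ *isolates* $A$ in $\mathcal A$.

The next proposition is preparatory. Part (a) is the lower bound argument of [LS06]. Part (b) combines isolation with the delaying of conjectures from [JK13, Theorem 4].

**Proposition 4** *Suppose $\mathcal L$ is an automatic class. Then,*

*(a) every learner $\mathbf M$ for $\mathcal L$ has $\mathrm{MC}_{\mathbf M}(L_\alpha)\ge d(\alpha)$, even on fat texts;*

*(b) if all $d(\alpha)$ are finite and $h$ is recursive, non-decreasing and unbounded, then some recursive learner $\mathbf M$ for $\mathcal L$ has $\mathrm{MC}_{\mathbf M}(L_\alpha)\le d(\alpha)+h(|\alpha|)$ for all $\alpha$.*

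**Proof.** (a) Suppose $A_0\in\mathcal L_\alpha^{(k)}$. Present a fat text for $A_0$ until $\mathbf M$ conjectures $A_0$. If $k>0$, the data so far lie in some $A_1\in\mathcal L_\alpha^{(k-1)}$ other than $A_0$. Continue with a fat text for $A_1$ until $\mathbf M$ conjectures $A_1$, and so on. This forces $k$ mind changes on a sequence which extends to a fat text for $L_\alpha$.

(b) The relation $L_\beta\in\mathcal L_\alpha^{(k)}$ is first-order definable, uniformly in $k$, since it suffices to consider finite subsets of the form $L_\beta[m]$. Hence we can compute a finite set $S(\alpha,\beta)\subseteq L_\beta$ which isolates $L_\beta$ in $\mathcal L_\alpha$ if $L_\beta\subseteq L_\alpha$, and is not contained in $L_\alpha$ otherwise.

Suppose $\mathbf M$ has issued $j$ conjectures and has read $t$ data, with content $X$. It looks for an index $\beta$ of length at most $t$, other than its current conjecture, such that $X\subseteq L_\beta$ and $S(\alpha,\beta)\subseteq X$ for each of the finitely many $\alpha$ with $h(|\alpha|)\le j$. If there is such an index, it issues the least one.

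Consider a text for $L_\alpha$. All conjectures after the first $h(|\alpha|)$ denote members of $\mathcal L_\alpha$, and their ranks in $\mathcal L_\alpha$ strictly decrease. So there are at most $h(|\alpha|)+d(\alpha)+1$ conjectures. The final one is $\alpha$, since otherwise $\alpha$ would eventually pass the test and a further conjecture would be issued. ∎

We now show that $D$ cannot grow very slowly. Each derivative adds a quantifier alternation, so the usual translation into automata gives a tower of exponentials. However, the universal quantifier can be read as "for infinitely many", and then it requires no determinisation.

**Theorem 5** *Suppose $\mathcal L$ is an automatic class and $D$ is unbounded. Then $D(n)=\Omega(\log n)$.*

**Proof.** Let $R_k(\alpha,\beta)$ mean that $\alpha,\beta\in I$ and $L_\beta\in\mathcal L_\alpha^{(k)}$. Let $P(\alpha,\beta,\gamma,0^m)$ be the automatic relation
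$$\alpha,\beta,\gamma\in I,\qquad L_\beta\subseteq L_\alpha,\qquad \gamma\ne\beta,\qquad L_\beta[m]\subseteq L_\gamma .$$
Then
$$R_{k+1}(\alpha,\beta)\iff\text{for infinitely many }m,\ (\exists\gamma)\,[P(\alpha,\beta,\gamma,0^m)\text{ and }R_k(\alpha,\gamma)].$$
The forward implication is immediate. The right side implies, for each $i\le k$, that every finite subset of $L_\beta$ lies in another member of $\mathcal L_\alpha^{(i)}$. Induction on $i$ then gives $L_\beta\in\mathcal L_\alpha^{(k+1)}$.

Suppose $P$ has an automaton with $p$ states and $R_k$ has a nondeterministic automaton with $s_k$ states. Add one state to the latter for reading trailing padding. The product automaton recognises the bracketed relation and has $p(s_k+1)$ states.

We recognise $R_{k+1}$ with the same states. While reading $(\alpha,\beta)$, guess the third track and supply $0$ on the fourth. Call a state accepting if, for infinitely many $i$, the product automaton accepts from it some word which has only padding on the first two tracks and exactly $i$ zeros on the fourth.

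If this automaton accepts $(\alpha,\beta)$, then infinitely many $m$ have a witness $\gamma$. Conversely, if infinitely many $m$ have a witness, then infinitely many of the corresponding accepting runs are in the same state after $\max(|\alpha|,|\beta|)$ symbols. That state is accepting.

Thus $s_{k+1}\le p(s_k+1)$, and $s_k\le C^{k+1}$ for a constant $C\ge2$. As $D$ is unbounded, $R_k$ is non-empty, so it contains a pair of length less than $s_k$. Hence $D(C^{k+1})\ge k$ for all $k$. ∎

Next we show that $D$ cannot grow very fast. For general indexed classes there is no such limit on the number of mind changes [JK13, Theorem 9].

**Theorem 6** *Suppose $\mathcal L$ is an automatic class with words and indices over $\Sigma$. Then there is a constant $c$ such that every finite $d(\alpha)$ is less than $c$ times the number of words over $\Sigma$ of length at most $|\alpha|$.*

**Proof.** Let $n=|\alpha|$ and $k=d(\alpha)<\infty$. Divide $\mathcal L_\alpha$ into *pieces*. Each member with an index shorter than $n$ is a piece by itself. For each $u\in\Sigma^n$, the members with indices of the form $uv$ are one piece. We first bound the ranks of the pieces independently of $\alpha$.

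Fix deterministic automata for the relations $w\in L_\beta$ and $L_\beta\subseteq L_\alpha$, and fix $u\in\Sigma^n$. The set $V=\{v:uv\in I,\ L_{uv}\subseteq L_\alpha\}$ is determined by the state of the second automaton after $(\alpha,u)$.

Write each word $w$ as $w'w''$ with $|w'|=\min(|w|,n)$. Let $\pi(w)=(q,w'')$, where $q$ is the state of the first automaton after $(u,w')$. The range $Y$ of $\pi$ has the form $(Q_1\times\Sigma^*)\cup(Q_2\times\{\epsilon\})$ for sets of states $Q_1,Q_2$. For $v\in V$ we have $L_{uv}=\pi^{-1}(Y_v)$, where
$$Y_v=\{(q,y)\in Y:\text{the first automaton accepts }(v,y)\text{ from }q\}.$$
Taking preimages under a surjection is injective and commutes with the derivative. So the piece has the same rank as $\{Y_v:v\in V\}$. This class is determined by $(V,Q_1,Q_2)$, for which there are finitely many possibilities. Each piece has finite rank, being a subclass of $\mathcal L_\alpha$. Therefore the ranks of the pieces are less than a constant $c$ depending only on $\mathcal L$.

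Now choose $A_0$ of rank $k$ in $\mathcal L_\alpha$, and let $S_{-1}=\emptyset$. Suppose $A_i\supseteq S_{i-1}$ has rank $k-i>0$. Choose a finite $S_i$ with $S_{i-1}\subseteq S_i\subseteq A_i$ which isolates $A_i$ both in $\mathcal L_\alpha$ and in its piece. Some $A_{i+1}\in\mathcal L_\alpha^{(k-i-1)}$ other than $A_i$ contains $S_i$, and its rank is exactly $k-i-1$.

The languages $A_0,\dots,A_k$ are distinct. Those lying in any one piece have strictly decreasing ranks in that piece, so there are at most $c$ of them. Hence $k+1$ is at most $c$ times the number of pieces. ∎

**Corollary 7** *For every automatic class $\mathcal L$, exactly one of the following holds for recursive learners.*

*(a) $D$ is bounded, and $\mathcal L$ has absolute speed-up.*

*(b) $D$ is finite and $\Omega(\log n)\le D(n)\le2^{O(n)}$. Every learner has $\mathbf F_{\mathbf M}\ge D$, and some learner has $\mathbf F_{\mathbf M}(n)=(1+o(1))D(n)$.*

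*(c) Every learner for $\mathcal L$ has $\mathbf F_{\mathbf M}(n)=\infty$ for almost all $n$.*

*In particular, if some learner for $\mathcal L$ has $\mathbf F_{\mathbf M}(n)=o(\log n)$, then $\mathcal L$ has absolute speed-up.*

**Proof.** If $D$ is bounded and $h$ is given, apply Proposition 4(b) to $\lfloor h/2\rfloor$. If $D$ is finite and unbounded, use Theorems 5 and 6, and Proposition 4 with some $h(n)=o(\log n)$. If $D$ takes the value $\infty$, use Proposition 4(a). ∎

**Remark 8** Both bounds in (b) are attained. Given an automatic partial order in which only words of equal length are comparable, let $L_x=\{y:y\preceq x\}$. In a finite class of finite sets the derivative removes exactly the maximal members. So $d(x)$ is the largest $k$ for which there is a chain $x_0\prec\dots\prec x_k=x$.

The lexicographic order on binary words of equal length gives $D(n)=2^n-1$. For the other extreme, cut each word of $1\{0,1\}^*$ into segments of the form $10^*$. For $|x|=|y|$, let $x\prec y$ if every segment of $x$, as a set of positions, is a union of at least two segments of $y$. Then $D(n)=\lfloor\log n\rfloor$ for $n\ge1$.

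## 4 Absolute Speed-up for Automatic Learners

We now give conditions under which automatic learners need no more mind changes than recursive ones.

**Definition 9** For a set $X$ contained in some member of $\mathcal L$, let $\mathrm{cl}(X)=\bigcap\{L\in\mathcal L:X\subseteq L\}$. The class $\mathcal L$ has *automatic closures* if some automatic family contains $\mathrm{cl}(X)$ for every such finite $X$.

An automatic class has automatic closures in each of the following cases.

(a) It is contained in an automatic family closed under intersections of non-empty subfamilies. Examples are classes of length-lexicographic intervals, and of products of a fixed number of such intervals.

(b) Its alphabet is unary. Then $\mathrm{cl}(X)$ is definable from the characteristic word of $X$.

(c) For some constant $c$, every finite $X$ has a subset of at most $c$ words with the same closure. This holds, for example, if every word belongs to at most $c$ languages.

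(d) Its languages have the form $uR$, where $u$ is a word and $R$ comes from a finite list of regular sets. A non-empty intersection of such languages has the form $uR'$, where $R'$ is one of the finitely many intersections of left quotients of sets in the list. This includes the languages of regular patterns whose variables occur among a bounded number of final symbols [CJL+12].

As in the proof of [JK13, Theorem 16], an automatic learner can run a Turing machine in the background, one step per datum. We use this device as follows. The memory holds a *register*, which is updated automatically with every datum, together with the current conjecture and the configuration of a one-tape machine. In one special state, the machine receives a *snapshot* of the register on a track of its tape. In another, the word on its output track becomes the conjecture. Both copying operations keep symbols at their positions, so they are automatic. The learner can therefore carry out any algorithm which takes snapshots and issues conjectures.

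**Theorem 10** *Suppose $\mathbf M$ is a recursive learner for an automatic class $\mathcal L$. Then there is an automatic learner $\mathbf Q$ for $\mathcal L$ which makes at most $\mathrm{MC}_{\mathbf M}(L)$ mind changes on each $L\in\mathcal L$, provided that either*

*(a) $\mathcal L$ has automatic closures, or*

*(b) $\mathbf Q$ receives only fat texts.*

**Proof.** Let $L$ be the target. We arrange that the $i$-th snapshot determines a finite set $X_i$, with $\bigcup_iX_i=L$. The background machine builds a text for $L$ by listing $X_0,\#,X_1,\#,\dots$. After each pause it issues the conjecture of $\mathbf M$, unless that is ?. The conjectures of $\mathbf Q$ then form a subsequence of those of $\mathbf M$ on a text for $L$, with the same limit.

(a) The register holds the least index of $\mathrm{cl}(X)$ in the family given by Definition 9, where $X$ is the set of data seen. The sets $X$ and $\mathrm{cl}(X)$ lie in the same members of $\mathcal L$, so
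$$\mathrm{cl}(X\cup\{w\})=\mathrm{cl}(\mathrm{cl}(X)\cup\{w\}).$$
The update is therefore first-order definable, hence automatic. Let $X_i=\mathrm{cl}(X)[i]$, with $X$ taken at the time of the $i$-th snapshot. As $X\subseteq\mathrm{cl}(X)\subseteq L$, these sets have union $L$.

(b) Every automatic class learnable by a recursive learner is learnable from fat texts by an automatic learner [JLS12]; see also [HJS+17]. Run such a learner, and keep its conjecture $\beta$ and a word $w$ in the register. When $\beta$ changes, reset $w$ to $\epsilon$. Otherwise, advance $w$ to its $<_{ll}$-successor if $w\notin L_\beta$ or $w$ is the current datum. Here we read $L_?$ as $\emptyset$.

A snapshot determines the set $\{y\in L_\beta:y<_{ll}w\}$, all of whose elements have been seen. On a fat text, $\beta$ converges to the index of $L$, and $w$ then passes every word. So these sets have union $L$. ∎

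**Corollary 11** *Corollary 7 holds for automatic learners on arbitrary texts if $\mathcal L$ has automatic closures, and on fat texts for every automatic class. In both settings the following are equivalent:*

*(a) $\mathcal L$ has absolute speed-up for automatic learners;*

*(b) $D$ is bounded;*

*(c) some learner for $\mathcal L$ has $\mathbf F_{\mathbf M}(n)=o(\log n)$.*

If every language is comparable with at most $c$ languages of the class, as is assumed in [JK13, Theorems 15 and 16], then $D<c$.

## 5 Blum Speed-up for Automatic Learners

We now show that, without the hypotheses of Theorem 10, both the exponential bound and the existence of optimal learners fail.

The idea is as follows. A word is divided into slots, each carrying one bit. The learner receives $a$ such words in quick succession, and only later finds out which one matters. With $m$ bits of storage per position, it can save all $a$ bits of every slot of length at least $a/m$. Much shorter slots defeat it. We arrange that uncertainty about slots of length $j$ costs as many mind changes as a given Turing machine makes steps on input $j$. This requires very long words. All of them, however, belong to an infinite language with an index of length $a$.

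Fix a deterministic Turing machine $U$ with one tape, infinite to the right. Let $g(j)$ be the number of steps it makes on input $1^j$, possibly $\infty$. We define three kinds of words, whose components are written on parallel tracks.

- A *frame* $z$ specifies a division of its positions into consecutive non-empty intervals, called *slots*. It also specifies a *level* $a$, with $1\le a\le|z|$, by flagging its first $a$ positions.
- A *token* $(z,i,u)$ consists of a frame $z$ of some level $a$, an *address* $i\in\{1,\dots,a\}$, and an assignment $u$ of bits to the slots. The address is a flag at position $i$. Each bit is written at the first position of its slot.
- A *row* $x$ consists of a token $\mathrm{tok}(x)$, a non-empty set of *active* slots, and one configuration of $U$ in each cell. A *cell* extends from the beginning of an active slot to just before the next active slot, or to the end of the word. Configurations are padded with blanks to fill their cells.

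A cell is *marked* if the bit of its active slot is 1. A *segment* is a marked cell together with the run of unmarked cells following it. We impose two conditions on rows. The first cell is marked. Every cell of the first segment holds the initial configuration on $1^j$, where $j$ is the length of the active slot of that cell. Frames, tokens and rows form regular sets.

For rows $x$ and $y$, let $x\prec y$ if they have the same frame, address and active slots, and every segment $J$ of $x$ satisfies the following.

(i) $J$ is a union of at least two segments of $y$.

(ii) In each cell of the first of these, $x$ and $y$ hold the same configuration.

(iii) In each cell of the second, $y$ holds the successor of the configuration held by $x$.

A configuration has no successor if $U$ stops there or if the head would leave the cell. By (i), the marked cells of $x$ form a proper subset of those of $y$. The bits of inactive slots are unconstrained.

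A set $\mathcal U$ of bit assignments *shatters* a set $Z$ of slots if every assignment on $Z$ extends to a member of $\mathcal U$. By the Sauer–Shelah lemma [Sau72, She72], a set of more than $(N+1)^p$ assignments on $N$ slots shatters some set of $p$ slots.

**Proposition 12** *(a) The relation $\prec$ is an automatic strict partial order.*

*(b) Suppose $x_0\prec\dots\prec x_k$ and $k\ge1$. Then some slot has different bits in $x_0$ and $x_k$, and has a length $j$ with $g(j)\ge k$.*

*(c) Suppose all slots of the frame $z$ have length $j$, where $g(j)\ge k$. Suppose $i$ is an address and $\mathcal U$ shatters a set of $2^k(k+1)$ slots. Then there is a chain $x_0\prec\dots\prec x_k$ whose tokens have the form $(z,i,u)$ with $u\in\mathcal U$.*

**Proof.** (a) An automaton can track whether it is in the first, the second or a later segment of $y$ within the current segment of $x$, and can check the successor relation on configurations. So $\prec$ is automatic. It is irreflexive by (i).

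Suppose $x\prec y\prec y'$. Let $J$ be a segment of $x$, and let $J'$ be the first segment of $y$ in $J$. Condition (i) for $x,y'$ is clear. The first two segments of $y'$ in $J$ are its first two segments in $J'$. On $J'$, the configurations of $x$ and $y$ agree. So (ii) and (iii) for $y,y'$ on $J'$ give (ii) and (iii) for $x,y'$ on $J$.

(b) Let $J_0$ be the first segment of $x_0$, and let $J_{h+1}$ be the second segment of $x_{h+1}$ in $J_h$. Consider the first cell of $J_k$, and let $j$ be the length of its active slot. This cell is marked in $x_k$ but not in $x_{k-1}$, hence not in $x_0$. It lies in every $J_h$. Therefore it holds the initial configuration on $1^j$ in $x_0$, and in each $x_{h+1}$ it holds the successor of its configuration in $x_h$. So $g(j)\ge k$.

(c) Declare every $(k+1)$-th slot of the shattered set active, beginning with the first. This gives $2^k$ cells. Each has length at least $(k+1)j$, which is enough for $k$ steps on input $1^j$. Name the cells from left to right by the strings $t_1\dots t_k\in\{0,1\}^k$ in lexicographic order.

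In $x_h$, the cell $t_1\dots t_k$ is marked iff $t_{h+1}=\dots=t_k=0$. It holds the configuration reached on $1^j$ after $t_1+\dots+t_h$ steps. Since the active slots are shattered, the bits of the other slots can be chosen so that the assignment belongs to $\mathcal U$.

The segments of $x_h$ are the sets of cells with the same first $h$ digits, and its first segment holds initial configurations. In $x_{h+1}$, each of these segments splits in two. The configuration is kept where $t_{h+1}=0$ and advanced one step where $t_{h+1}=1$. So $x_h\prec x_{h+1}$. ∎

The next theorem gives nearly matching bounds for the class built from this order.

**Theorem 13** *Suppose $U$ stops on every input $1^j$, and its running time $g$ is non-decreasing. Then there is an automatic class $\mathcal L$ of pairwise incomparable languages such that*

*(a) a recursive learner learns $\mathcal L$ without mind changes;*

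*(b) for every $m\ge1$, some automatic learner $\mathbf Q_m$ for $\mathcal L$ has $\mathbf F_{\mathbf Q_m}(n)\le n\,(g(\lfloor n/m\rfloor)+1)$ for all $n$;*

*(c) for every automatic learner $\mathbf Q$ for $\mathcal L$, there is an integer $c\ge1$ with $\mathbf F_{\mathbf Q}(n)\ge g(\lfloor n/c\rfloor)$ for almost all $n$.*

**Proof.** For a binary word $v$, let $\bar v$ be its copy over a new alphabet. Binary words, their copies, tokens and rows are written over disjoint alphabets. For each row $x$, with level $a$, frame $z$ and address $i$, let
$$L_x=\{y:y\preceq x\}\ \cup\ \{\mathrm{tok}(x)\}\ \cup\ \{\text{tokens }(z,i',u'):i'\ne i\}\ \cup\ \{0,1\}^a .$$
For each $a\ge1$ and $v\in\{0,1\}^a$, let
$$L_{\bar v}=\{\bar v\}\ \cup\ \{\text{all rows and tokens of level }a\}\ \cup\ (\{0,1\}^a\setminus\{v\}).$$
These languages, with indices $x$ and $\bar v$, form an automatic class $\mathcal L$. Each $L_x$ is finite. In both cases the index has length at least $a$.

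The languages are pairwise incomparable. The word $\bar v$ belongs only to $L_{\bar v}$. No $L_{\bar v}$ contains a full set $\{0,1\}^a$, so none contains an $L_x$. Finally, $L_y\subseteq L_x$ implies $y\preceq x$. If $y\prec x$, then $\mathrm{tok}(y)$ has the address of $x$ but differs from $\mathrm{tok}(x)$, so it is not in $L_x$.

(a) Wait until some $\bar v$ appears, or until the data are exactly $L_x$ for a row $x$ among them. By incomparability, the corresponding conjecture is correct.

(b) If $\mathbf Q_m$ sees a word $\bar v$, it conjectures $\bar v$ from then on. Until that happens it works as follows. It keeps the frame $z$ of the first row or token received, and ignores binary words and all data with other frames. Let $a$ be the level of $z$. The register has three further parts.

1. A *candidate* row. This is initially the first row received. It is replaced by an incoming row $y$ whenever the candidate is $\prec y$.
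2. A set of *used* addresses, kept as flags on the first $a$ positions.
3. In every slot, a shift register with $m$ bits per position.

A token whose address is used is ignored. A token with an unused address is *recorded*: its address becomes used, and in every slot its bit is shifted into the shift register, any overflow being dropped. All these updates are automatic.

Call a slot *long* if its length is at least $a/m$. At most $a$ tokens are ever recorded, so long slots lose no bits. A snapshot therefore determines the restrictions of all recorded tokens to the long slots. The background machine takes snapshots repeatedly. It conjectures the candidate in a snapshot if the bits of that candidate agree, on all long slots, with those of some recorded token.

On a text for $L_{\bar v}$, the learner converges to $\bar v$. On a text for $L_x$, every row received is $\preceq x$, so the candidate eventually becomes $x$ and remains so. Also $\mathrm{tok}(x)$ is recorded, since no other token of $L_x$ has its address. Hence the learner converges to $x$.

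On any text, the distinct rows conjectured appear in increasing order. Assign each of them to a recorded token with which it agrees on the long slots. Suppose $x_0\prec\dots\prec x_k$, with $k\ge1$, are assigned to the same token. The slot given by Proposition 12(b) is not long, so $k\le g(\lfloor a/m\rfloor)$. Thus at most $a(g(\lfloor a/m\rfloor)+1)$ rows are conjectured, followed by at most one word $\bar v$. Since $a$ is at most the length of the index of the target, (b) follows.

(c) Let $b$ be the constant of Proposition 2 for $\mathbf Q$, and let $c=4b$. Let $a\ge c$ be so large that $2^a/a>2^{2b}$. Put $j=\lfloor a/c\rfloor$ and $k=g(j)$. We find $v\in\{0,1\}^a$ such that $\mathrm{MC}_{\mathbf Q}(L_{\bar v})\ge k$. As $|\bar v|=a$, this proves (c).

*Step 1: a forgotten binary word.* The set $\{0,1\}^a$ has at least $(2^a/a)^a>2^{2ba}$ subsets of size $a$. So two different such subsets have listings $\rho$ and $\rho'$, of length $a$, which lead to the same memory. Choose $v$ occurring in $\rho$ but not in $\rho'$.

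*Step 2: forgotten tokens.* Let $p=2^k(k+1)$. Choose $N$ so large that $Nj\ge2a$ and $2^{N/2}>(N+1)^p$. Let $z$ be the frame of level $a$ with $N$ slots of length $j$. There are $2^{aN}$ sequences of the form
$$\sigma=(z,1,u_1)\,(z,2,u_2)\cdots(z,a,u_a).$$
By Proposition 2, the number of memories reached on the sequences $\rho\sigma$ is at most
$$2^{b(Nj+2a)}\le2^{2bNj}\le2^{aN/2}.$$
So there is a set $\mathcal S$ of at least $2^{aN/2}$ such sequences $\sigma$ for which $\rho\sigma$ leads to one and the same memory $\mu$.

Let $\mathcal U_i$ be the set of assignments occurring at address $i$ in members of $\mathcal S$. The product of the sizes of $\mathcal U_1,\dots,\mathcal U_a$ is at least the size of $\mathcal S$. Hence some $\mathcal U_i$ has at least $2^{N/2}$ elements, and so shatters $p$ slots. Proposition 12(c) now gives a chain $x_0\prec\dots\prec x_k$ with address $i$, and sequences $\sigma_0,\dots,\sigma_k\in\mathcal S$, such that the $i$-th entry of $\sigma_h$ is $\mathrm{tok}(x_h)$.

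*Step 3: forcing the conjectures.* Let $\tau$ list $\{0,1\}^a\setminus\{v\}$ and all tokens $(z,i',u')$ with $i'\ne i$. For $h=0,\dots,k$ in turn, let $\pi_h$ list all rows $\preceq x_h$, followed by some pauses. The content of
$$\rho\,\sigma_h\,\tau\,\pi_0\cdots\pi_h$$
is exactly $L_{x_h}$. We can therefore put so many pauses in $\pi_h$ that $\mathbf Q$ conjectures $x_h$ at its end.

In other words, $\mathbf Q$ started with memory $\mu$ conjectures $x_h$ after $\tau\pi_0\cdots\pi_h$, for every $h\le k$. The sequence $\rho'\sigma_0$ also leads to $\mu$. So $\mathbf Q$ makes at least $k$ mind changes on
$$\rho'\,\sigma_0\,\tau\,\pi_0\cdots\pi_k .$$
The words in this sequence are rows and tokens of level $a$, and binary words of length $a$ other than $v$. It therefore extends to a text for $L_{\bar v}$. ∎

We can now prove the main result.

**Theorem 14** *Suppose $r$ is a recursive function. Then there is an automatic class $\mathcal L$ of pairwise incomparable languages, learnable by a recursive learner without mind changes, such that*

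*(a) $\mathcal L$ has $r$-speed-up for automatic learners;*

*(b) every automatic learner $\mathbf Q$ for $\mathcal L$ has $\mathbf F_{\mathbf Q}(n)\ge\max(n,r(n))$ for almost all $n$. In particular, $\mathcal L$ does not have absolute speed-up for automatic learners.*

**Proof.** By enlarging $r$, we may assume that it is non-decreasing and that $r(n)\ge n$. By the recursion theorem, there is a machine $U$ which stops on the empty input and acts on $1^{j+1}$ as follows. It simulates itself on $1^j$ to find its own running time $g(j)$, makes $r((j+1)^2(g(j)+1))$ further steps, and stops. By induction, $g$ is finite and increasing, and
$$g(j+1)\ge r\big((j+1)^2(g(j)+1)\big).$$
Let $\mathcal L$ be the class of Theorem 13.

Given an automatic learner $\mathbf Q$ for $\mathcal L$, take $c$ from Theorem 13(c). Let $m=2c$ and $j=\lfloor n/m\rfloor$. For almost all $n$ we have $n\le(j+1)^2$ and $j+1\le\lfloor n/c\rfloor$, and so
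$$r(\mathbf F_{\mathbf Q_m}(n))\le r\big((j+1)^2(g(j)+1)\big)\le g(j+1)\le g(\lfloor n/c\rfloor)\le\mathbf F_{\mathbf Q}(n).$$
This proves (a). The second term of this chain is at least $r(n)$, which proves (b). ∎

Learnability of an automatic class by a recursive learner is equivalent to Angluin's tell-tale condition [JLS12], which is first-order and hence decidable. Our last theorem shows that, for automatic learners, neither learnability nor absolute speed-up has a decidable criterion.

**Theorem 15** *From a Turing machine $E$ one can compute an automatic class of finite languages such that*

*(a) if $E$ halts on the empty tape, then an automatic learner learns the class without mind changes;*

*(b) otherwise, no automatic learner learns the class.*

**Proof.** Let $U$ treat its input symbols as blanks and behave as $E$. Then $g$ is constant, equal to the running time of $E$. For each row $x$ and each $v\in\{0,1\}^{|x|}$, let
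$$L_{(x,v)}=\{x,\ (x,v)\}\ \cup\ \{(y,w):w\in\{0,1\}^{|x|},\text{ and }y\prec x\text{ or }x\prec y\}.$$

(a) Suppose $E$ halts after $t$ steps. By Proposition 12(b), chains have at most $t+1$ elements. The learner stores an incoming pair $(y,w)$ if $y$ is strictly comparable with the rows of all pairs already stored. It thus needs room for only $t+1$ pairs. On a text for $L_{(x,v)}$, the pair $(x,v)$ is stored when it first appears. The learner also stores the unpaired row $x$. Once it has both, it makes its only conjecture, $(x,v)$.

(b) Suppose $E$ does not halt, and let $\mathbf Q$ be an automatic learner with constant $b$ as in Proposition 2. By Proposition 12(c), there is a chain $x_1\prec\dots\prec x_k$ with $k>2b$. Its rows have some length $n\ge k$. There are $2^{kn}>2^{b(n+k)}$ sequences $(x_1,v_1)\cdots(x_k,v_k)$ with all $v_i\in\{0,1\}^n$. So two of them lead to the same memory.

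Suppose they have different entries $(x_i,v)$ and $(x_i,v')$ at position $i$. Continue both with the same text for $L_{(x_i,v)}\cap L_{(x_i,v')}$. The results are texts for $L_{(x_i,v)}$ and $L_{(x_i,v')}$, and the conjectures of $\mathbf Q$ on them eventually coincide. So $\mathbf Q$ fails on one of these languages. ∎

## 6 Conclusion

For learners which remember their data, an automatic class with finite mind change complexity has either absolute speed-up or an asymptotically optimal learner. In the second case the complexity lies between logarithmic and exponential. Automatic learners obey the same law on fat texts and on classes with automatic closures. In general they do not: their complexity can be finite and exceed any given recursive function, and Blum's speed-up theorem holds for them.

Theorem 14 shows that the upper gap disappears for automatic learners on arbitrary texts. We do not know whether some form of the lower gap survives. Is there a recursive, non-decreasing, unbounded $h$ such that every automatic class having an automatic learner with $\mathbf F_{\mathbf Q}(n)=O(h(n))$ has absolute speed-up for automatic learners?
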